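\documentclass[onecolumn,amsmath,amssymb,aps,prb]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Large-$d$ Capacity of $SU(d)$ Hopfield Networks\\ and Capacity Bounds for Homogeneous Neuron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The critical capacity of the Hebbian network with neurons on $\mathbb{C}P^{d-1}$ is proved to be $(4/27+o(1))\,d^3$ as $d\to\infty$. Here the memories are independent and uniformly distributed, the number of neurons is sent to infinity first, and a memory counts as stored if an extensive energy barrier in the overlaps encloses it. Above the threshold there is no such barrier at any positive overlap. Replica symmetry is not assumed. For real and complex Grassmannians $\M\subset\mathbb{R}^D$ of fixed rank, the capacity is $(8/27+o(1))D^2/\dim\M$, and we find the limiting trade-off between load and retrieval overlap. The upper bounds come from a general theorem: a memory cannot be stored unless the Bayes-optimal decoder of a single neuron sustains itself against the crosstalk. For every centered, isotropic, homogeneous neuron space in $\mathbb{R}^D$, the capacity at a fixed overlap is bounded on both sides by multiples of $D^2/R$, up to terms of order $D$. Here $R$ is the rate--distortion function of one neuron, taken at a larger overlap in the lower bound. No such space has capacity above $(1+o(1))D^2/(2\ln D)$, and a suitably embedded circle attains this value.
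\end{abstract}

\maketitle

\section{Introduction}

A generalized Hopfield network~\cite{Hopfield,Galitski} consists of $N$ neurons $s_i$ on a set $\M$ of unit vectors in $\mathbb{R}^D$. Memories $\xi^\mu\in\M^N$ enter through Hebb's rule, which gives the energy
\begin{equation}
\label{energy}
{\cal E}(s)=-\frac N2\sum_\mu O_\mu(s)^2,\qquad O_\mu(s)=\frac1N\sum_{i=1}^N s_i\cdot\xi_i^\mu .
\end{equation}
The critical capacity $\alpha_c$ is the largest number of memories per neuron that the network can hold. Replica calculations give $\alpha_c\approx0.138$ for binary neurons~\cite{AGS}, and the much smaller value $4/(27D)$ when $\M$ is the whole unit sphere of a large space $\mathbb{R}^D$~\cite{Nicoletti}.

Galitski~\cite{Galitski} found that the trend reverses on the symmetric spaces $\mathbb{C}P^{d-1}=SU(d)/U(d-1)$. His numerical solution of the replica-symmetric equations rises from $0.05$ at $d=2$ to about $40$ at $d=8$. He attributes the gain to the spectral gap of a spiked random matrix, and notes that replica symmetry breaking might change the values at large $d$. This leaves three questions. How does the true capacity grow with $d$? Which property of $\M$ produces the gain? How much could any choice of $\M$ achieve?

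We answer these questions in high dimension, for the capacity defined by energy barriers in Sec.~\ref{sec:wells}. For the $SU(d)$ network,
\begin{equation}
\label{headline}
\alpha_c=\Big(\frac4{27}+o(1)\Big)d^3\qquad(d\to\infty).
\end{equation}
For a general homogeneous $\M$, the relevant property is the information $R$ needed to specify one neuron to a fixed accuracy. When $R\ll D$, the capacity at that accuracy is governed by $D^2/R$. The largest possible capacity is asymptotically $D^2/(2\ln D)$.

Earlier rigorous work concerns mostly binary neurons. Energy barriers at small loads were established in Refs.~\cite{Newman,Loukianova,Talagrand98}, and the energy at fixed overlap was studied by Gaussian comparison methods in Ref.~\cite{Stojnic}. The limiting free energy was recently identified in Ref.~\cite{Ali}; see also Refs.~\cite{Barra,Camilli}. For Potts neurons, Kropff and Treves~\cite{KT} used replica calculations to relate the capacity to the entropy of a neuron. We know of no earlier rigorous determination of the growth of $\alpha_c$ for the networks of Ref.~\cite{Galitski}.

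The main difficulty is the upper bound. To exclude a barrier one must control the \emph{slope} of the energy as a function of the overlap, including at small overlaps where the network is expected to be glassy. We do this without computing the energy. Any barrier defines a Gibbs measure, and we show that projecting the memory onto the span of this measure yields a self-sustaining decoder for one neuron. The resulting scalar condition has the form of the state evolution equation of low-rank matrix estimation~\cite{LKZ,LM}. At large $d$ it matches the lower bound. The critical overlap $2/3$ that emerges also appears, as a squared correlation, in the spiked tensor model of order four~\cite{Ros,JLM}.

Section~\ref{sec:wells} defines the networks and their capacity, and Sec.~\ref{sec:results} states the results. Section~\ref{sec:upper} explains and proves the general obstruction to storage. Section~\ref{sec:lower} gives a sufficient condition for storage. Section~\ref{sec:spiked} matches the two on Grassmannians, and Sec.~\ref{sec:general} treats arbitrary neuron spaces.

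\section{Hopfield networks on homogeneous spaces}
\label{sec:wells}

A \emph{neuron space} is an orbit $\M\subset\mathbb{S}^{D-1}$ of a compact subgroup of $O(D)$ whose invariant probability measure $\nu$ is centered and isotropic:
\begin{equation}
\int x\,d\nu=0,\qquad\int xx^{\rm T}d\nu=I/D .
\end{equation}
These conditions hold automatically for a nontrivial irreducible real representation. We draw all $\xi_i^\mu$, for $0\le\mu\le P=\lfloor\alpha N\rfloor$, independently from $\nu$. The memory to be retrieved is $v=\xi^0$. Sums and maxima over $\mu$ will run over the remaining memories $1\le\mu\le P$. We write
\[
\ip{y}{y'}=\frac1N\sum_i y_i\cdot y_i',\qquad m(s)=\ip vs,\qquad e(s)=-\frac{{\cal E}(s)}N=\frac{m^2}2+\frac12\sum_\mu O_\mu^2 .
\]
The norm of this inner product is $\|\cdot\|$, and $|\cdot|$ is the ordinary Euclidean norm. ``With high probability'' refers to $N\to\infty$ with everything else fixed.

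For $r,\varepsilon,\delta>0$ put
\begin{equation}
\Delta(s)=\max\Big\{r+\delta-m(s),\ \max_\mu|O_\mu(s)|-\varepsilon\Big\}.
\end{equation}
Call $\{\Delta\le0\}$ the \emph{core} and $\{0<\Delta\le\delta\}$ the \emph{rim}. On both sets $m\ge r$. The memory has a \emph{well} if the following event occurs:
\begin{equation}
\label{well}
W(r,\varepsilon,\delta)=\Big\{\text{the core is nonempty, and } e\le\max_{\rm core}e-\delta\text{ on the rim}\Big\}.
\end{equation}
The choice $\varepsilon\ge1$ is allowed, and it places no restriction on the other overlaps. For $0\le r<1$, let $\alpha_c(r)$ be the supremum of the loads at which $W(r_0,\varepsilon,\delta)$ holds with high probability for some positive $r_0\ge r$, $\varepsilon$ and $\delta$. If there are no such loads, set $\alpha_c(r)=0$. The \emph{critical capacity} is $\alpha_c=\alpha_c(0)$.

A well is a metastable retrieval state in the sense of Ref.~\cite{AGS}. It traps both the asynchronous update rule and the damped Landau--Lifshitz--Gilbert flow of Ref.~\cite{Galitski}. Indeed, both lower the energy with self-couplings removed, which by Lemma~\ref{lem:sv}(c) below differs from ${\cal E}$ by a constant plus $o(N)$. Neither can jump over the rim. A trajectory that starts in the core with $e>\max_{\rm core}e-\delta/2$ therefore stays there forever.

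Let $X$ be the $P\times ND$ matrix with rows $\xi^1,\dots,\xi^P$.

\begin{lemma}
\label{lem:sv}
The following hold outside an event whose probability decays faster than any power of $N$.

(a) The largest singular value of $X$ is at most $\sqrt{N/D}\,(\sqrt\alpha+\sqrt D+o(1))$.

(b) If $\alpha>D$, every matrix obtained from $X$ by deleting at most $\ln N$ rows has smallest singular value at least $\sqrt{N/D}\,(\sqrt\alpha-\sqrt D-o(1))$.

(c) $N^{-1}\sum_\mu\xi_i^\mu(\xi_i^\mu)^{\rm T}=(\alpha/D)I+o(1)$, uniformly in $i$.
\end{lemma}

\begin{proof}
We use the spectrum universality theorem of Ref.~\cite{BvH}. Let $Z$ be an $\ell\times\ell$ symmetric matrix that is a deterministic matrix plus a sum of independent centered symmetric matrices of norm at most one. Let $\sigma^2=\|\Ev(Z-\Ev Z)^2\|_{\rm op}$, and let $\sigma_*^2$ be the largest variance of a matrix element of $Z$ between unit vectors. Except with probability $\ell e^{-t}$, the spectrum of $Z$ lies within Hausdorff distance $C(\sigma_*t^{1/2}+\sigma^{2/3}t^{2/3}+t)$ of the spectrum of the Gaussian matrix with the same mean and covariance.

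Apply this, after deleting any fixed set of at most $\ln N$ rows, to
\[
Z=\begin{pmatrix}\sqrt N\,I&X\\X^{\rm T}&-\sqrt N\,I\end{pmatrix}.
\]
Its negative spectrum is the spectrum of $-(N+X^{\rm T}X)^{1/2}$. Here $\sigma_*=O(1)$ and $\sigma=O(\sqrt N)$. Taking $t=\ln^3N$ gives distance $o(\sqrt N)$ and allows a union bound over the deleted rows. For Gaussian matrices, (a) and (b) hold with Gaussian tails~\cite{DS}. Part (c) is Hoeffding's inequality.
\end{proof}

In particular, with high probability $\sum_\mu O_\mu^2\le K^2$ for all $s$, where $K=\sqrt{\alpha/D}+2$. On this event $e$ is Lipschitz in $\|\cdot\|$, with a constant independent of $N$.

\section{Critical capacity of $SU(d)$ and other networks}
\label{sec:results}

Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$, and let $b=\dim_{\mathbb R}\mathbb{F}$. Identify $\mathbb{R}^D$ with the traceless self-adjoint $d\times d$ matrices over $\mathbb{F}$, with the trace inner product. The Grassmannian of rank $k$ is the neuron space
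\begin{equation}
\label{grass}
\M=\Big\{\frac{\Pi-(k/d)I}{\sqrt L}:\ \Pi\text{ an orthogonal projector of rank }k\Big\},\qquad L=k(1-k/d).
\end{equation}
Its dimension is $n=bk(d-k)$. For $\mathbb{F}=\mathbb{C}$ and $k=1$ this is the $SU(d)$ network of Ref.~\cite{Galitski}, up to a constant factor in the energy, and $m$ is the normalized retrieval overlap used there. Define
\[
a_c(r)=\max_{r\le m\le1}m^2(1-m)=\begin{cases}4/27,&r\le2/3,\\ r^2(1-r),&r\ge2/3.\end{cases}
\]

\begin{theorem}
\label{thm:main}
Fix $\mathbb{F}$, $k$, $r\in[0,1)$ and $a>0$. Consider the Grassmannian~(\ref{grass}) at load $\alpha=2aD^2/n$. The following hold for all sufficiently large $d$.

(a) If $a<a_c(r)$, then $\Pb[W(r_0,\varepsilon,\delta)]\to1$ for $r_0=\max\{r,2/3\}$ and some $\varepsilon,\delta>0$.

(b) If $a>a_c(r)$, then $\Pb[W(r_0,\varepsilon,\delta)]\to0$ for all positive $r_0\ge r$, $\varepsilon$ and $\delta$.

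Consequently $\alpha_c(r)=(2a_c(r)+o(1))D^2/\dim\M$ as $d\to\infty$.
\end{theorem}

For $\mathbb{C}P^{d-1}$ we have $2D^2/n\sim d^3$, which gives Eq.~(\ref{headline}).

For a general neuron space, let $\rho=x\cdot x'$ with $x,x'$ drawn independently from $\nu$, and put
\begin{equation}
R(r)=\sup_{t\ge0}\big[tr-\ln\Ev e^{t\rho}\big].
\end{equation}
By homogeneity, $x\cdot x_0$ has the law of $\rho$ for every fixed $x_0\in\M$. The Donsker--Varadhan inequality therefore shows that any random $\hat x\in\M$, jointly distributed with $x\sim\nu$, satisfies
\begin{equation}
\label{DV}
t\,\Ev[x\cdot\hat x]-\ln\Ev e^{t\rho}\le{\cal I}(x;\hat x),
\end{equation}
where ${\cal I}$ is the mutual information. Equality holds for the joint density proportional to $e^{tx\cdot\hat x}$. Thus $R(r)$ is the rate--distortion function: the number of nats needed to reproduce a neuron with mean overlap $r$.

\begin{theorem}
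\label{thm:law}
For every neuron space in $\mathbb{R}^D$ and all $0<r<r'<1$,
\begin{equation}
\label{law}
\frac{(r'^2-r^2)D}{\sqrt{8R(r')}}-\frac{8\sqrt D}r\ \le\ \sqrt{\alpha_c(r)}\ \le\ \frac D{\sqrt{2R(r)}}+\sqrt D .
\end{equation}
\end{theorem}

Along any family with $R(r)\asymp R(r')=o(D)$, this gives $\alpha_c(r)\asymp D^2/R(r)$. The coupling matrix has $N^2D^2$ entries, so such networks store a constant amount of information per entry. Counting $R(r)$ nats per neuron and memory, this constant is asymptotically at most $1/(2\ln2)$ bits.

\begin{theorem}
\label{thm:ceiling}
As $D\to\infty$, $\alpha_c\le(1+o(1))D^2/(2\ln D)$ uniformly over all neuron spaces in $\mathbb{R}^D$. For even $D$, this value is attained asymptotically by the circle
\begin{equation}
\label{circle}
x(\phi)=\sqrt{2/D}\,\big(e^{i\phi},e^{2i\phi},\dots,e^{iD\phi/2}\big)\in\mathbb{C}^{D/2}=\mathbb{R}^D .
\end{equation}
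\end{theorem}

The enhancement is thus a property of the embedding. The same circle that gives the low-capacity phasor network in $\mathbb{R}^2$ is asymptotically optimal in the embedding~(\ref{circle}).

These are statements about the wells~(\ref{well}). They do not determine basins of attraction, and they do not exclude local minima that lack such a barrier. They also do not give the capacity at small $d$. At $d=8$, for instance, the leading term of Eq.~(\ref{headline}) is about $76$, against the replica estimate of about $40$.

\section{The nature of the capacity limit}
\label{sec:upper}

\subsection{Qualitative picture: A decoder that sustains itself}

Let $z$ be a standard Gaussian vector in $\mathbb{R}^D$, independent of $x\sim\nu$. The quality of the best estimate of $x$ at signal-to-noise ratio $\gamma$ is
\begin{equation}
\psi(\gamma)=\Ev\,\big|\Ev[x\,|\,\sqrt\gamma\,x+z]\big|^2 .
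\end{equation}
This function is continuous and nondecreasing, and $\psi(0)=0$.

Consider the states inside a well, however many clusters they form. Let $p$ be the projection of $v$ onto their span, and let $q=\|p\|^2=\ip vp$. On this span $m(s)=\ip ps$. When $\alpha\gg D$, we can write $p=\sum_\mu u_\mu\xi^\mu$ with $|u|^2\approx Dq/\alpha$. The field on neuron $i$ is then
\[
m\,v_i+\sum_\mu O_\mu\xi_i^\mu=\sum_\mu O_\mu\,(\xi_i^\mu+u_\mu v_i)
\]
in all these states simultaneously. The whole well therefore sees $v_i$ through a single channel, with signal-to-noise ratio $D|u|^2\approx qD^2/\alpha$. But $p_i$ is an estimate of $v_i$ of quality $q$, built from the well. Hence $q\le\psi(qD^2/\alpha)$.

For the $SU(d)$ network at load $ad^3$, this will read $\sqrt q\le1-a/q$. Solutions exist only for $a\le4/27$. At the threshold, the spike in the channel is still $\sqrt3$ times the critical strength of the Baik--Ben Arous--P\'ech\'e transition~\cite{BBP}. Retrieval is thus lost through feedback, while the spectral gap is still open.

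\begin{theorem}
\label{thm:upper}
Let $\M$ be a neuron space, let $0<r<1$ and $\alpha>D$, and put $\lambda=D^2/(\sqrt\alpha-\sqrt D)^2$. Suppose that either
\[
\text{(i)}\quad\psi(\lambda q)<q\ \text{ for all }q\in[r^2,1],\qquad\text{or}\qquad\text{(ii)}\quad\lambda<2R(r).
\]
Then $\Pb[W(r,\varepsilon,\delta)]\to0$ for all $\varepsilon,\delta>0$.
\end{theorem}

\subsection{Cavity analysis}

We prove Theorem~\ref{thm:upper} by contradiction. Suppose that the probability of $W=W(r,\varepsilon,\delta)$ stays bounded below along a subsequence. Constants $C$ may depend on $\M,\alpha,r,\varepsilon,\delta$. They do not depend on $N$ or on the auxiliary parameters $\eta,\eta_1,\tau\in(0,1)$ unless a subscript says so.

\emph{Step 1: The Gibbs measure of a well.} Put $Z(B)=\int_Be^{\beta Ne(s)}d\nu^{\otimes N}$, and define the events
\[
A_h=\big\{Z(|\Delta-\delta/2|\le h)<e^{-hN}Z(\Delta\le\delta/2-h)\big\},\qquad0<h\le\delta/4 .
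\]
They grow as $h$ decreases, and they are invariant under permutations of the neurons. On $W$, let $s^*$ maximize $e$ on the core. For a small fixed $\kappa$, the configurations with $|s_i-s_i^*|\le\kappa$ for all $i$ have $\Delta\le\delta/4$ and $e\ge e(s^*)-\delta/2$. Their measure is at least $e^{-CN}$. We can therefore fix $\beta$ so large that $W\subset A_{\delta/4}$, up to the exceptional event of Lemma~\ref{lem:sv}.

In this proof a prime denotes a quantity computed after setting $v_N$ and all $\xi_N^\mu$ to zero. The last neuron is then free. We have $|\Delta-\Delta'|\le1/N$. By Lemma~\ref{lem:sv}(c), uniformly in $s$,
\begin{equation}
\label{cavity}
N(e-e')=s_N\cdot\Big(m'v_N+\sum_\mu O'_\mu\xi_N^\mu\Big)+\frac\alpha{2D}+o(1).
\end{equation}
This is $O(\sqrt N)$ by Cauchy--Schwarz. With $h_N=N^{-1/3}$, it follows that $A_h\subset A'_{h-h_N}\subset A_{h-2h_N}$, again up to the exceptional event. By the pigeonhole principle, some $h\in[\delta/8,\delta/4]$, depending on $N$, has $\Pb(A_{h-2h_N}\setminus A_h)=O(h_N)$.

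Let $A=A_h$. Let $A'$ be the intersection of $A'_{h-h_N}$ with the event that Lemma~\ref{lem:sv}(a,b) holds for the first $N-1$ neurons. Then $\Pb(A)$ is bounded below and $\Pb(A\triangle A')\to0$. The event $A$ is permutation invariant, while $A'$ is independent of the memories at site $N$. Expectations below are conditioned on $A$ or $A'$. For bounded quantities the choice changes the result by $o(1)$.

Let $G$ be the probability measure proportional to $e^{\beta Ne}{\bf 1}\{\Delta\le\delta/2\}\,\nu^{\otimes N}$, and let $G'$ be its primed version. We write $G[f]$ for the average of $f$. For $w=(w_\mu)\in(\mathbb{R}^D)^P$, define probability measures
\[
G_w\propto\exp\Big(\beta s_N\cdot\sum_\mu O'_\mu w_\mu\Big)G',\qquad
\widehat G\propto\exp\Big(\beta s_N\cdot\Big[m'v_N+\sum_\mu O'_\mu\xi_N^\mu\Big]\Big)G' .
\]
On $A$, the sets $\{\Delta\le\delta/2\}$ and $\{\Delta'\le\delta/2\}$ differ by exponentially small relative weight. By Eq.~(\ref{cavity}), $G$ and $\widehat G$ are therefore $o(1)$ apart in total variation.

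We also need a moment bound. Condition on the primed memories and on $v_N$. Suppose that the $w_\mu$ are independent, with $|w_\mu|\le2$ and $\sum_\mu|\Ev w_\mu|^2\le\lambda+1$. Since $\sum_\mu O_\mu'^2\le K^2$, Hoeffding's lemma bounds every exponential moment of the exponent in $G_w$, uniformly in $s$. Jensen's inequality then bounds the positive and negative moments of the normalization. The density $J=dG_w/dG'$ thus satisfies
\begin{equation}
\label{moments}
\sup_s\Ev\,J(s)^j\le C_j\qquad\text{for every integer }j .
\end{equation}
The same holds for $d\widehat G/dG'$.

\emph{Step 2: Projecting the memory.} For a probability measure $H$ on configurations, let $S_H$ be the positive operator $y\mapsto H[s\ip sy]$. Define
\begin{equation}
\label{ridge}
q_\eta=\min_{y\in\mathbb{R}^{ND}}\Big\{\|y\|^2+\frac1\eta G\big[\ip{v-y}s^2\big]\Big\}.
\end{equation}
The minimizer is $p_\eta=S_G(S_G+\eta)^{-1}v$. Diagonalizing $S_G$ gives
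\begin{equation}
\label{ridgefacts}
\|p_\eta\|^2\le\ip v{p_\eta}=q_\eta\le1,\qquad\|v-p_\eta\|\le1,\qquad G\big[\ip{v-p_\eta}s^2\big]\le\eta .
\end{equation}
Since $m\ge r$ on the support of $G$, we also have
\[
q_\eta\ge\min_{t\ge0}\big[t^2+(r-t)_+^2/\eta\big]=r^2/(1+\eta).
\]
The same facts hold for $q'_\eta$ and $p'_\eta$. The last block of $p'_\eta$ is zero, because under $G'$ the neuron $s_N$ is centered and independent of the others.

Pass to a subsequence on which $Q(\eta)=\lim\Ev q_\eta$ and $Q'(\eta)=\lim\Ev q'_\eta$ exist for all rational $\eta$. They increase to limits $Q(0)$ and $Q'(0)$ as $\eta\downarrow0$. Use $p_{\eta_1}$ as a trial vector in the primed problem~(\ref{ridge}). The function $f=\ip{v-p_{\eta_1}}s^2$ lies in $[0,1]$, so Cauchy--Schwarz gives
\[
G'[f]\le\widehat G[f]^{1/2}\,G'\big[(d\widehat G/dG')^{-1}\big]^{1/2}.
\]
By Eqs.~(\ref{moments}) and (\ref{ridgefacts}), $Q'(\eta)\le Q(\eta_1)+C\sqrt{\eta_1}/\eta$. Letting $\eta_1\to0$ and then $\eta\to0$, we obtain
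\begin{equation}
\label{QQ}
Q'(0)\le Q(0),\qquad Q(0)\ge r^2 .
\end{equation}

\emph{Step 3: Absorbing the signal into the crosstalk.} Fix $\eta_1$ and $\tau\le1/(2D)$. On $A'$, for large $N$, there is a vector $u\in\mathbb{R}^P$, depending only on the primed memories, with
\begin{equation}
\label{u}
\sum_\mu u_\mu\xi'^\mu=p'_{\eta_1},\qquad\gamma:=D|u|^2\le\lambda q'_{\eta_1}+o(1),\qquad\max_\mu|u_\mu|\le\tau .
\end{equation}
Indeed, by Lemma~\ref{lem:sv}(b) the solution of least norm satisfies the first two conditions, even if a bounded number of its coordinates are forced to vanish. Such a solution has at most $C/\tau^2$ coordinates exceeding $\tau/2$ in absolute value. Force these to vanish from now on, solve again, and repeat $\lceil C/\tau\rceil$ times. Each coordinate exceeds $\tau/2$ in at most one of the solutions, so their average satisfies all three conditions.

Put $\hat w_\mu=\xi_N^\mu+u_\mu v_N$. The exponents of $\widehat G$ and $G_{\hat w}$ differ by $\beta(s_N\cdot v_N)\ip{v'-p'_{\eta_1}}s$. This is bounded by $\beta$, and its mean square under $G'$ is at most $\beta^2\eta_1$. With Eq.~(\ref{moments}), we get
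\begin{equation}
\label{TV}
\Ev\|G-G_{\hat w}\|_{\rm TV}\le C\sqrt{\eta_1}+o(1).
\end{equation}
Define
\[
F(H)=H\big[s_N\ip s{(S_H+\eta)^{-1}v'}\big]\in\mathbb{R}^D .
\]
The last block of $p_\eta$ equals $F(G)+O(\eta^{-1}N^{-1/2})$. The function $F$ is bounded and Lipschitz in total variation, with constants $C_\eta$. Permutation invariance and Eqs.~(\ref{ridgefacts}) and (\ref{TV}) now give
\begin{equation}
\label{three}
\Ev\,v_N\cdot F(G_{\hat w})=\Ev q_\eta,\qquad\Ev|F(G_{\hat w})|^2\le\Ev q_\eta,\qquad\Ev\,v_N\cdot G_{\hat w}[s_N]\ge r,
\end{equation}
each up to an error $C_\eta\sqrt{\eta_1}+o(1)$.

\emph{Step 4: Replacing the shift by a tilt.} The vectors $\hat w_\mu$ generally lie off $\M$, so they could reveal $v_N$ exactly. We show that the functions in Eq.~(\ref{three}) are too smooth to exploit this. Given $v_N$ and the primed memories, let the $\tilde w_\mu$ be independent with laws
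\[
(1+Du_\mu\,v_N\cdot x)\,\nu(dx).
\]
Both $\tilde w_\mu$ and $\hat w_\mu$ have mean $u_\mu v_N$.

Let $f(w)$ be any of the three functions averaged in Eq.~(\ref{three}). Consider the $G_w$-average of any observable of norm at most one, which may be operator valued. Its first and second derivatives in $w_\mu$ are bounded by $CG_w[|O'_\mu|]$ and $CG_w[O_\mu'^2]$, respectively. By the chain rule, the Hessian of $f$ in $w_\mu$ is at most $C_\eta G_w[O_\mu'^2]$.

Moving $w_\mu$ within the ball of radius $2$ changes $G_w$ by a bounded density. On this ball, $f$ is therefore an affine function of $w_\mu$ plus a remainder whose value and gradient are bounded by
\[
B_\mu=C_\eta\,G_w[O_\mu'^2]\big|_{w_\mu=0}.
\]
The affine part has the same mean at $\hat w_\mu$ and at $\tilde w_\mu$. In either case, the mean of the remainder is within $C|u_\mu|B_\mu$ of its mean under $\nu$. We replace $\hat w_\mu$ by $\tilde w_\mu$ one index at a time. By Eq.~(\ref{moments}), the total change in $\Ev f$ is at most
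\[
C_\eta\tau\,\Ev\sum_\mu G'[O_\mu'^2]\le C_\eta K^2\tau .
\]
So Eq.~(\ref{three}) holds for $\tilde w$, with errors $C_\eta(\sqrt{\eta_1}+\tau)+o(1)$.

\emph{Step 5: The tilted channel is nearly Gaussian.} Given the primed memories, we claim that
\begin{equation}
\label{channel}
\Ev\big|\Ev[v_N|\tilde w]\big|^2=\psi(\gamma)+o_\tau(1),\qquad{\cal I}(v_N;\tilde w)\le\gamma/2+C\tau ,
\end{equation}
where $o_\tau(1)\to0$ as $\tau\to0$, uniformly in $N$ and $u$. The likelihood ratio of $v_N=x$ with respect to $\nu^{\otimes P}$ is $\ell_x=\prod_\mu(1+Du_\mu x\cdot w_\mu)$. Take any sequence with $\tau\to0$ and $\gamma$ convergent. Under $\nu^{\otimes P}$, the sum $T=D\sum_\mu u_\mu w_\mu$ converges in law to $\sqrt\gamma z$. Expanding the logarithm gives $\ln\ell_x=x\cdot T-\gamma/2+o(1)$ in probability, uniformly in $x$. These limits are the likelihood ratios of the Gaussian channel.

The first quantity in Eq.~(\ref{channel}) is the mean of $|\int x\ell_xd\nu|^2/\int\ell_xd\nu$ under $\nu^{\otimes P}$. It converges to its Gaussian counterpart, since $\Ev\ell_x^2\le e^\gamma$ gives uniform integrability. The mutual information is at most the average of $\Ev[\ell_x\ln\ell_x]$, which is $\gamma/2+O(\tau)$ by expansion in each factor. This proves the claim.

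\emph{Step 6: Conclusion.} Assume (i). By continuity there is $\kappa<1$ such that $\psi(\lambda q)\le\kappa q$ on $[r^2/(1+\eta_1),1]$ for all small $\eta_1$. Cauchy--Schwarz and Eqs.~(\ref{u}) and (\ref{channel}) give
\[
\big(\Ev\,v_N\cdot F(G_{\tilde w})\big)^2\le\big(\kappa\,\Ev q'_{\eta_1}+o_\tau(1)+o(1)\big)\,\Ev|F(G_{\tilde w})|^2 .
\]
Let $N\to\infty$, then $\tau\to0$, then $\eta_1\to0$. By Eq.~(\ref{three}), $Q(\eta)^2\le\kappa Q'(0)Q(\eta)$. Letting $\eta\to0$ gives $Q(0)\le\kappa Q'(0)$, which contradicts Eq.~(\ref{QQ}).

Assume (ii). Sample $s$ from $G_{\tilde w}$ and apply Eq.~(\ref{DV}) to the pair $(v_N,s_N)$, conditionally on the primed memories. By Eq.~(\ref{channel}), their mutual information is at most $\lambda/2+C\tau+o(1)$. In the same limits, the last part of Eq.~(\ref{three}) gives $tr-\ln\Ev e^{t\rho}\le\lambda/2$ for all $t\ge0$. This contradicts (ii) and completes the proof.\qed

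\subsection{Weak signals}

To apply condition (i) at arbitrarily small overlaps, we will use the bound
\begin{equation}
\label{weak}
\frac{d\psi}{d\gamma}\le\big(\Ev\,\rho^4e^{\gamma\rho}\big)^{1/2}.
\end{equation}
To prove it, recall that $d\psi/d\gamma$ is the mean trace of the squared posterior covariance matrix~\cite{PP}. This is at most the mean squared overlap of two independent posterior samples. With $\ell_x=e^{\sqrt\gamma x\cdot z-\gamma/2}$, the latter is
\[
\Ev_z\frac{\iint\rho^2\ell_x\ell_{x'}\,d\nu\,d\nu}{\int\ell_x\,d\nu}\le\Ev_z\Big(\iint\rho^4\ell_x\ell_{x'}\,d\nu\,d\nu\Big)^{1/2}.
\]
Jensen's inequality and $\Ev_z\ell_x\ell_{x'}=e^{\gamma\rho}$ give Eq.~(\ref{weak}).

\section{Energy wells below the critical load}
\label{sec:lower}

Let $\Gamma$ be a $P\times ND$ matrix of independent standard Gaussians, and define
\[
U(r)=\frac1N\,\Ev\max_{s:\,m(s)\ge r}|\Gamma s| .
\]
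By homogeneity, this does not depend on $v$.

\begin{proposition}
\label{prop:lower}
Let $0<r<r'\le1$ and $r\sqrt\alpha\ge7\sqrt D$. Suppose that
\begin{equation}
\label{criterion}
\limsup_{N\to\infty}\big[U(r)^2-U(r')^2\big]<D(r'^2-r^2).
\end{equation}
Then $\Pb[W(r,\varepsilon,\delta)]\to1$ for $\varepsilon=D^{-1/2}$ and some $\delta>0$.
\end{proposition}

The memories cannot all be replaced by Gaussians, because a memory with macroscopic overlap acts through its full distribution. As in Refs.~\cite{Ali,Barra}, we keep finitely many such memories and replace the rest. We then show that the ones we keep cost energy. Put
\[
\varphi_\tau(o)=\max_{|y|\le\tau}(yo-y^2/2),\qquad e_\Gamma(s)=\frac{m^2}2+\frac{|\Gamma s|^2}{2DN^2},\qquad e_I=\Ev\max_{m(s)\in I}e_\Gamma(s),
\]
where $I\subset[r,1]$ is a closed interval of positive length. Note that $\varphi_\tau(o)\le o^2/2$, with equality for $|o|\le\tau$. We condition on $v$ throughout this section.

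\begin{lemma}
\label{lem:univ}
For a nonempty set $B\subset\M^N$ and a bounded function $f$ on it, let
\[
T(X)=\sup\big\{f(s)+y^{\rm T}Xs/N-|y|^2/2:\ s\in B,\ \max_\mu|y_\mu|\le\tau,\ |y|\le K\big\}.
\]
Then $|\Ev T(X)-\Ev T(\Gamma/\sqrt D)|=o_\tau(1)$, uniformly in $B$, $f$ and large $N$. The same holds if some rows are deleted from both matrices.
\end{lemma}

On the event of Lemma~\ref{lem:sv}(a), the constraint $|y|\le K$ is inactive and $T(X)=\sup_B[f+\sum_\mu\varphi_\tau(O_\mu)]$. Moreover, $T$ is convex and $O(N^{-1/2})$-Lipschitz in the matrix. By Talagrand's convex distance inequality~\cite{Talagrand95}, a fixed deviation from its mean has exponentially small probability.

\begin{proof}
Partition the allowed pairs $(s,y)$ into at most $(C/\tau)^{CN}$ cells of diameter $\tau$, using $\|\cdot\|$ for $s$ and $|\cdot|$ for $y$. In each cell keep one point that maximizes $f(s)-|y|^2/2$ to within $\tau$. This changes both expectations by $O(\tau)$. Next replace the maximum over these points by $(\beta N)^{-1}\ln\sum e^{\beta N(\cdot)}$, with $\beta=\tau^{-1/3}$. This costs $O(\beta^{-1}\ln(C/\tau))$.

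Following Ref.~\cite{CH}, differentiate the expectation along $\sqrt t\,X+\sqrt{(1-t)/D}\,\Gamma$. The gradient in block $(\mu,i)$ is $N^{-1}$ times the Gibbs average of $y_\mu s_i$. Integrate by parts in the Gaussian block, and expand the gradient to first order in $\xi_i^\mu$. The leading terms cancel because the means and covariances agree. Changing $\xi_i^\mu$ alters the Gibbs weights by a factor $e^{O(\beta\tau)}=O(1)$. The remainder is therefore at most $C\beta^2/N$ times the expected Gibbs average of $|y_\mu|^3$. Its sum over $\mu$ and $i$ is at most $C\beta^2\tau K^2=O(\tau^{1/3})$.
\end{proof}

\begin{lemma}
\label{lem:field}
Assume $r\sqrt\alpha\ge7\sqrt D$. Fix $y\in\mathbb{R}^j$ with all $|y_\mu|\le2/\sqrt D$, and let $\zeta=\sum_{\mu\le j}y_\mu\xi^\mu$ be independent of $\Gamma$. Then
\[
\Ev\max_{m(s)\in I}\big[e_\Gamma(s)+\ip\zeta s\big]\le e_I+|y|^2/4+o(1).
\]
\end{lemma}

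\begin{proof}
The vector $\Gamma v$ is independent of the restriction of $\Gamma$ to $v^\perp$. Rotating $\mathbb{R}^P$, we may therefore assume that $\Gamma v$ points along the first axis. Its length is $N(\sqrt\alpha+o(1))$. Separating the first row gives, uniformly in $s$,
\[
e_\Gamma(s)=f(s)+\frac{(\sqrt\alpha\,m+\ip zs)^2}{2D}+o(1)=f(s)+\max_c\Big[c\sqrt\alpha\,m+\ip{cz}s-\frac{Dc^2}2\Big]+o(1).
\]
Here $z\in\mathbb{R}^{ND}$ is standard Gaussian and $f$ is independent of $z$. We have $m\ge r$ and $\|z\|\to\sqrt D$. Hence, with high probability, the optimal $c=(\sqrt\alpha m+\ip zs)/D$ lies in a fixed interval $[5.8/\sqrt D,C]$.

Fix $c$ in this interval. For $|t|\le1$ and $x\sim\nu$, the $\chi^2$ divergence of the law of $z_1+tx$ from that of $z_1$ is
\[
\Ev e^{t^2\rho}-1\le t^4\,\Ev\rho^2=t^4/D .
\]
By Talagrand's Gaussian transport inequality~\cite{Talagrand96}, the squared Wasserstein distance $W_2^2$ is at most twice the relative entropy, and hence at most $2t^4/D$. Adding the same independent vector to two random vectors does not increase $W_2$. Taking $t=y_\mu/c$ and using the triangle inequality, we get
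\[
W_2(cz_1+\zeta_1,\,cz_1)\le\frac{\sqrt2\,|y|^2}{c\sqrt D}\le\frac{|y|^2}4 .
\]
Coupling the sites independently gives a standard Gaussian $\tilde z$, independent of $f$, with $\|cz+\zeta-c\tilde z\|\le|y|^2/4+o(1)$. For this $c$, the maximum over $s$ with the field $\zeta$ included is therefore at most $e_I+|y|^2/4+o(1)$ in probability. Here we used Gaussian concentration of $\max e_\Gamma$. A finite grid extends the bound to all $c$, and uniform integrability gives it in expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $e_*=e_{[r,1]}$. By Eq.~(\ref{criterion}) and Gaussian concentration, there is $\kappa>0$ such that $e_{[r,r+\kappa]}\le e_*-\kappa$ for large $N$. Define
\[
\bar e(s)=m^2/2+\sum_\mu\varphi_{2\varepsilon}(O_\mu).
\]
This equals $e(s)$ whenever all $|O_\mu|\le2\varepsilon$.

Fix $\tau<\varepsilon$. Given $s$, let $V=\{\mu:|O_\mu|>\tau\}$, so that $|V|\le K^2/\tau^2$. For $\mu\in V$, let $y_\mu$ be $O_\mu$ clipped to $[-2\varepsilon,2\varepsilon]$. Then
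\[
\bar e(s)=\Big[\frac{m^2}2+\sum_{\mu\notin V}\varphi_\tau(O_\mu)+\sum_{\mu\in V}y_\mu O_\mu\Big]-\frac{|y|^2}2 .
\]
Now regard $V$ and $y$ as fixed. Maximize the bracket over $m(s)\in I$, writing the sum over $\mu\notin V$ in the form $T$. Apply Lemma~\ref{lem:univ} conditionally on the rows in $V$, restore the missing Gaussian rows, and apply Lemma~\ref{lem:field}. The mean of the maximum is at most $e_I+|y|^2/4+o_\tau(1)+o(1)$.

This maximum is again a convex, $O(N^{-1/2})$-Lipschitz function of $X$, so it concentrates exponentially. We take a union bound over the polynomially many sets $V$ and a finite grid of $y$, and then let $\tau\to0$. With high probability,
\begin{equation}
\label{penalty}
\bar e(s)\le e_I-\tfrac14\min\big\{\max_\mu|O_\mu|,2\varepsilon\big\}^2+o(1)\qquad\text{for all }s\text{ with }m(s)\in I .
\end{equation}

For a bound in the other direction, choose a maximizer $s_\Gamma$ of $e_\Gamma$ on $\{m\ge r\}$ as a function of $\Gamma^{\rm T}\Gamma$. The direction of $\Gamma s_\Gamma$ is then uniform in $\mathbb{R}^P$, so all coordinates of $\Gamma s_\Gamma/N$ are $o(1)$. Truncation by $\varphi_\tau$ thus leaves the Gaussian maximum unchanged with high probability. Since $\varphi_{2\varepsilon}\ge\varphi_\tau$, Lemma~\ref{lem:univ} gives $\max_{m\ge r}\bar e\ge e_*-o(1)$.

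Take $\delta=\frac12\min\{\kappa,\varepsilon^2/4\}$, and use Eq.~(\ref{penalty}) with $I=[r,1]$ and $I=[r,r+\kappa]$. Every configuration outside the core with $m\ge r$ has $\bar e\le e_*-2\delta+o(1)$. The maximum of $\bar e$ on $\{m\ge r\}$ is therefore attained in the core. Since $\bar e=e$ on the core and the rim, $W(r,\varepsilon,\delta)$ holds.
\end{proof}

To verify Eq.~(\ref{criterion}) we need an upper bound on $U$. Let $h(y)=\max_{x\in\M}x\cdot y$. All configurations have length $\sqrt N$, so Chevet's inequality~\cite{DS} gives $U(r)\le\sqrt\alpha+\Ev\max_{m\ge r}\ip zs$, with $z$ standard Gaussian in $\mathbb{R}^{ND}$. Adding $t(m-r)\ge0$ and maximizing site by site, we get
\begin{equation}
\label{chevet}
U(r)\le\sqrt\alpha+\Ev\,h(tv_1+z_1)-tr\qquad(t\ge0).
\end{equation}

\section{The spiked memory kernel at large $d$}
\label{sec:spiked}

We now prove Theorem~\ref{thm:main}. In this section $o(1)$ refers to $d\to\infty$. Let $x\in\M$ correspond to the projector $\Pi$, let $z$ be standard Gaussian in $\mathbb{R}^D$, and put
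\[
Y=tx+z,\qquad t=\theta\sqrt{n/2},\qquad\omega=\sqrt{bd/2}.
\]
Since $n/2=L\omega^2$, the matrix $Y/\omega$ is $\theta\Pi$ plus a GOE or GUE matrix with limiting spectrum $[-2,2]$, up to a vanishing multiple of the identity. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues and $\phi_1,\dots,\phi_d$ its eigenvectors.

We use the following standard facts for fixed $\theta>0$~\cite{BGN}. The empirical spectrum tends to the semicircle law, whose Stieltjes transform we call $g$. The compressed resolvent $\Pi(\zeta-Y/\omega)^{-1}\Pi$ tends to $g(\zeta)/(1-\theta g(\zeta))$ times $\Pi$. The probability measure $\mu_\theta$ with this transform has no atom for $\theta\le1$. For $\theta>1$ it has a single atom, of mass $1-\theta^{-2}$, at $\theta+1/\theta$. In that case
\[
\lambda_1,\dots,\lambda_k\to\theta+1/\theta,\qquad\lambda_{k+1}\to2,\qquad g(\theta+1/\theta)=\frac1\theta,\qquad-g'(\theta+1/\theta)=\frac1{\theta^2-1}.
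\]
By Gaussian concentration, a fixed deviation of these eigenvalues has probability at most $e^{-cd}$.

\subsection{No wells above the threshold}

Conjugation by a reflection in any $\phi_j$ preserves both $Y$ and $\nu$. The posterior mean of $\Pi$ is therefore diagonal in this basis, and Jensen's inequality gives
\[
\psi(t^2)\le\frac1L\,\Ev\sum_j(\phi_j^*\Pi\phi_j)^2=\frac1L\,\Ev\sum_j\Tr M_j^2,\qquad M_j=\Pi\phi_j\phi_j^*\Pi\ge0 .
\]
Partition $\mathbb{R}$ into finitely many intervals $I$ whose endpoints avoid the atom. Positivity of the $M_j$ implies
\[
\sum_j\Tr M_j^2\le\sum_I\Tr\Big(\sum_{\lambda_j\in I}M_j\Big)^2\longrightarrow k\sum_I\mu_\theta(I)^2 .
\]
Refining the partition leaves only the atom. Hence
\begin{equation}
\label{psilimit}
\psi(\theta^2n/2)\le(1-\theta^{-2})_+^2+o(1).
\end{equation}
By monotonicity of $\psi$, this is uniform for $\theta$ in compact subsets of $(0,\infty)$.

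For weak signals, write $\rho=(\Tr\Pi\Pi'-k^2/d)/L$. The trace is a sum of $k^2$ squared overlaps, each between two independent uniform unit vectors. Thus $\Pb(|\rho|>y/d)\le Ce^{-cy}$, with constants depending only on $k$. Equation~(\ref{weak}) gives a constant $c_0>0$ such that
\begin{equation}
\label{psismall}
\psi(\gamma)\le C\gamma/d^2\qquad\text{for }\gamma\le c_0d .
\end{equation}

At load $\alpha=2aD^2/n$, the parameter of Theorem~\ref{thm:upper} is $\lambda=(1+o(1))\,n/(2a)=O(d)$. By Eq.~(\ref{psismall}) there is a fixed $q_0>0$ such that $\psi(\lambda q)<q$ on $(0,q_0]$ for all large $d$. On $[q_0,1]$, Eq.~(\ref{psilimit}) gives $\psi(\lambda q)\le(1-a/q)_+^2+o(1)$ uniformly. Finally,
\[
(1-a/q)_+^2<q\quad\Longleftrightarrow\quad a>q(1-\sqrt q).
\]
If $a>a_c(r)$, this holds throughout $[\max\{q_0,r^2\},1]$. So for large $d$, condition (i) of Theorem~\ref{thm:upper} holds for every positive $r_0\in[r,1)$ at once. For $r_0\ge1$ the core is empty. This proves part (b).

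\subsection{Wells below the threshold}

\begin{lemma}
\label{lem:U}
For fixed $r\in[2/3,1)$ and $\alpha=2aD^2/n$, both $\liminf_NU(r)$ and $\limsup_NU(r)$ equal
\[
\sqrt\alpha+(1+o(1))\sqrt{2n(1-r)} .
\]
\end{lemma}

\begin{proof}
For $\theta>1$ we have $h(Y)=\omega\sum_{j\le k}\lambda_j/\sqrt L$, so $\Ev h(Y)=\sqrt{n/2}\,(\theta+1/\theta+o(1))$. Equation~(\ref{chevet}) with $\theta^{-2}=1-r$ gives the upper bound.

For the lower bound we construct a configuration by an iteration of Bolthausen's type~\cite{Bolthausen}. Take $\theta^{-2}<1-r$, so that $\theta^2>3$. Choose a Lipschitz function $\Theta:\mathbb{R}\to[0,1]$ that vanishes on a neighborhood of $(-\infty,2]$ and equals one on a neighborhood of $[\theta+1/\theta,\infty)$. Let $f(Y)$ be the traceless part of $\Theta(Y/\omega)$, multiplied by the constant that makes $\Ev|f(Y)|^2=1$. This map is Lipschitz in the trace inner product, with a constant bounded in $d$, and $|f|=O(\sqrt d)$.

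Except with probability $e^{-cd}$, the matrix $\Theta(Y/\omega)$ is the projector onto the top $k$ eigenvectors, and it remains so near $Y$. The normalizing constant is therefore $L^{-1/2}(1+O(e^{-cd}))$, and $\Ev\operatorname{dist}(f(Y),\M)^2\le e^{-cd}$, after decreasing $c$. By first-order perturbation theory, the derivative of the projector in $Y$ is self-adjoint. Its nonzero eigenvalues are $1/[\omega(\lambda_j-\lambda_l)]$ for $j\le k<l$, each with multiplicity $b$. The facts above then give
\begin{equation}
\label{denoiser}
\Ev\,x\cdot f(Y)\to1-\theta^{-2},\qquad\chi:=\Ev\operatorname{div}f(Y)=(1+o(1))\frac{\sqrt{2n}}\theta,\qquad\Ev\|\nabla f(Y)\|_{\rm HS}^2\to\frac2{\theta^2-1}<1 .
\end{equation}
By equivariance, these expectations do not depend on $x$.

Fix a large $d$. Let $A=\Gamma/\sqrt P$, $y^0=v$ and $w^{-1}=0$, and iterate
\[
w^j=Ay^j-\frac\chi{\sqrt\alpha}\,w^{j-1},\qquad u^{j+1}=A^{\rm T}w^j-y^j,\qquad y_i^{j+1}=f\big(tv_i+\sqrt\alpha\,u_i^{j+1}\big).
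\]
This is approximate message passing with Lipschitz nonlinearities. By Theorem~1 and Corollary~2 of Ref.~\cite{BMN}, pseudo-Lipschitz functions of finitely many iterates behave, as $N\to\infty$, as if the coordinates of the $u^j$ and $w^j$ were independent centered Gaussian processes in $j$. The covariance of $(w^j,w^l)$, and also that of $(u^{j+1},u^{l+1})$, is $\alpha^{-1}\lim_N\ip{y^j}{y^l}$. By induction, all the variances are $1/\alpha$.

The correlations $c_j=\lim_N\ip{y^j}{y^{j+1}}$ thus obey $c_{j+1}=\Psi(c_j)$. Here $\Psi(c)=\Ev f(tx+z)\cdot f(tx+z')$, where $z,z'$ are standard Gaussians with correlation $c$. The Hermite expansion shows that $\Psi$ is a power series with nonnegative coefficients, with $\Psi(1)=1$ and $\Psi'(1)=\Ev\|\nabla f\|_{\rm HS}^2<1$. Hence $1-\Psi(c)\le\Psi'(1)(1-c)$ on $[-1,1]$, and $c_j\to1$. Since $Ay^j=w^j+\chi w^{j-1}/\sqrt\alpha$, we obtain
\[
\lim_{N\to\infty}\frac{|\Gamma y^j|^2}{N^2}=\alpha+\chi^2+2\sqrt\alpha\,\chi\,c_{j-1}\ \xrightarrow{\ j\to\infty\ }\ (\sqrt\alpha+\chi)^2 .
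\]

Round each $y_i^j$ to a nearest point $s_i\in\M$. Then $\lim_N\|s-y^j\|^2\le e^{-cd}$. The rounding changes $|\Gamma y^j|/N$ by at most $(\sqrt\alpha+\sqrt D)e^{-cd/2}=o(1)$ in the limit. By Eq.~(\ref{denoiser}), $m(s)>r$ with high probability when $d$ is large. So $\liminf_NU(r)\ge\sqrt\alpha+\chi-o(1)$. Letting $\theta^{-2}\uparrow1-r$ finishes the proof.
\end{proof}

Let $a<a_c(r)=r_0^2(1-r_0)$, where $r_0=\max\{r,2/3\}$. For fixed $r'\in(r_0,1)$, Lemma~\ref{lem:U} and $n=o(D)$ give
\[
\limsup_N\frac{U(r_0)^2-U(r')^2}D\le4\sqrt a\,\big(\sqrt{1-r_0}-\sqrt{1-r'}\big)+o(1).
\]
The main term vanishes at $r'=r_0$, where its derivative is $2\sqrt{a/(1-r_0)}<2r_0$. It is therefore smaller than $r'^2-r_0^2$ when $r'$ is slightly larger than $r_0$. Also $\alpha/D\to\infty$. Proposition~\ref{prop:lower} applies for all large $d$, and this proves part (a) of Theorem~\ref{thm:main}.\qed

\section{Arbitrary neuron spaces}
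\label{sec:general}

\subsection{Capacity and the rate--distortion function}

The upper bound in Theorem~\ref{thm:law} follows from condition (ii) of Theorem~\ref{thm:upper}, because $R$ is nondecreasing. For the lower bound we show that
\begin{equation}
\label{rotate}
U(r')\ge U(-1)-\sqrt{2R(r')}-o(1)\qquad(N\to\infty).
\end{equation}
Let $s^*$ maximize $|\Gamma s|$ over all configurations. With probability at least $1/2$, we have $|\Gamma s^*|/N\ge U(-1)-o(1)$. The memory $v$ is independent of $\Gamma$. Given $\Gamma$, the overlap $\ip v{s^*}$ is thus an average of $N$ independent copies of $\rho$. By Cram\'er's theorem, it exceeds $r'$ with probability at least $e^{-N(R(r')+o(1))}$. Therefore
\[
\Pb\Big[\max_{m\ge r'}|\Gamma s|/N\ge U(-1)-o(1)\Big]\ge e^{-N(R(r')+o(1))}.
\]
For each $v$, this maximum has mean $U(r')$ and is $N^{-1/2}$-Lipschitz in $\Gamma$. It exceeds its mean by $y>0$ with probability at most $e^{-Ny^2/2}$. Comparing the two estimates proves Eq.~(\ref{rotate}).

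Since $U(r)\le U(-1)\le\sqrt\alpha+\sqrt D$, we get
\[
U(r)^2-U(r')^2\le(\sqrt\alpha+\sqrt D)\sqrt{8R(r')}+o(1).
\]
Proposition~\ref{prop:lower} then gives a well whenever
\[
\frac{7\sqrt D}r\le\sqrt\alpha<\frac{(r'^2-r^2)D}{\sqrt{8R(r')}}-\sqrt D .
\]
This range is nonempty whenever the left side of Eq.~(\ref{law}) is positive. Theorem~\ref{thm:law} follows.\qed

\subsection{The largest possible capacity}

Condition (i) of Theorem~\ref{thm:upper} implies
\[
\sqrt{\alpha_c}\le D\,\sup_{\gamma>0}\sqrt{\psi(\gamma)/\gamma}+\sqrt D .
\]
For $\gamma\le1$, Eq.~(\ref{weak}) and $\Ev\rho^4\le\Ev\rho^2=1/D$ give $\psi(\gamma)/\gamma\le\sqrt{3/D}$. For $\gamma\ge1$, apply Eq.~(\ref{DV}) to a posterior sample $\hat x$. It has $\Ev[x\cdot\hat x]=\psi(\gamma)$, and its mutual information with $x$ is at most the Gaussian channel bound $\gamma/2$. Since $\Ev\rho=0$ and $|\rho|\le1$, we also have $\ln\Ev e^{t\rho}\le e^t/D$. The choice $t=\ln D-\ln\ln D$ yields
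\[
\frac{\psi(\gamma)}\gamma\le\frac{1/2+1/\ln D}{\ln D-\ln\ln D}.
\]
This proves the upper bound in Theorem~\ref{thm:ceiling}.

The circle~(\ref{circle}) is an orbit of $U(1)$, and it is centered and isotropic by orthogonality of the harmonics. Its speed is at most $D/2$. Summing a geometric series gives $|x(\phi)\cdot x(0)|\le2\pi/(D|\phi|)$ for $0<|\phi|\le\pi$. Put $t=\sqrt{2\ln D}$. Splitting the circle at $|\phi|=2\pi\sqrt t/D$ gives
\[
h\big(tx(0)+z\big)\le\max\Big\{t+\max_{|\phi|\le2\pi\sqrt t/D}z\cdot x(\phi),\ \ \sqrt t+\max_\phi z\cdot x(\phi)\Big\}.
\]
The maximum of $z\cdot x$ over an arc is $1$-Lipschitz in $z$, and its mean is at most the length of the arc. The first arc has length $O(\sqrt t)$. The whole circle consists of at most $4D$ arcs of length at most one, so by Gaussian concentration its maximum has mean at most $1+\sqrt{2\ln(4D)}$. Both entries have variance at most one. Hence $\Ev h(tx(0)+z)\le t+O(\sqrt t)$.

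Equation~(\ref{chevet}) now gives $U(r)\le\sqrt\alpha+t(1-r)+O(\sqrt t)$, while $U(1)\to\sqrt\alpha$. Take $\sqrt\alpha=cD/t$ with fixed $0<c<1$. Then, as $D\to\infty$,
\[
\limsup_N\big[U(r)^2-U(1)^2\big]\le\big(2c(1-r)+o(1)\big)D .
\]
For $r=c$ and large $D$, this is smaller than $D(1-r^2)$. Proposition~\ref{prop:lower} with $r'=1$ gives $\alpha_c\ge c^2D^2/(2\ln D)$. Letting $c\uparrow1$ completes the proof of Theorem~\ref{thm:ceiling}.\qed

\end{document}
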